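# Data Dependent Bounds for Sequential Prediction from One Use of Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhang's data dependent relative entropy bound for the total risk of an online algorithm. Conditioning on a bad event turns the observed loss and the risk into the means of a single variable under two distributions, whose relative entropy is known exactly. Jensen's inequality then gives the bound with the original constants, without a moment generating function or a parameter to optimize. The companion bounds for small variance and for expert aggregation follow from the same construction.

## 1 Introduction

An online learning algorithm $\mathcal A$ receives examples $Z_i=(X_i,Y_i)$ one at a time. In round $i$ it predicts $Y_i$ from $X_i$ and the history $Z_1^{i-1}=(Z_1,\ldots,Z_{i-1})$, and incurs the loss $\xi_i=L(\mathcal A(Z_1^{i-1};X_i),Y_i)$. Write $\mathbf E_{Z_i}$ for conditional expectation given $Z_1^{i-1}$. After $n$ rounds we know the average loss

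$$s_n=\frac1n\sum_{i=1}^n\xi_i, \tag{1}$$

and we would like to bound the average risk

$$\mu_n=\frac1n\sum_{i=1}^n\mathbf E_{Z_i}\xi_i. \tag{2}$$

Both quantities are random. Following the work in [3, 5, 11], Zhang [16, Theorem 3] bounded (2) in terms of (1) through the binary relative entropy, with a penalty logarithmic in the observed total loss. We take this as the main theorem of [16].

Zhang's proof adapts Hoeffding's exponential moment method [10], and it is the simplest earlier proof of the theorem that we know. The alternatives to this method surveyed in [13] do not treat a random $\mu_n$, and the relative entropy bound for martingales in [14] assumes a constant conditional mean. Sharp tail bounds over unrestricted horizons were recently obtained in [15] by a much longer argument.

Our starting point is an idea of Csiszár [6], also used by Marton [12]: bound the probability of an event by studying the distribution conditioned on it. For independent, identically distributed data, Theorem 1 below follows from Csiszár's inequality (see [1] for an exposition). Conditioned laws of martingales are studied in [2], where the classical tail bounds are recovered through an exponential process.

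The aim of this paper is to dispense with that process. Our contribution is a pair of distributions that reduces the problem exactly to one about a single random variable. The whole proof of the main theorem consists of Lemma 1 and Section 2.1. The later sections cover the other two principal bounds of [16], its Theorems 5 and 10. No proof relies on a cited result.

## 2 Probability inequalities for dependent variables by conditioning

In this section $Z_1,\ldots,Z_n$ have any joint distribution, each $\xi_i$ is a function of $Z_1^i$, and $s_n,\mu_n$ are given by (1) and (2). We use the convention $0\cdot\infty=0$.

Fix an event $B$ of positive probability that is determined by $Z_1^n$, and let

$$h_i=\Pr[B\mid Z_1^i],\qquad\text{so that}\quad h_0=\Pr[B],\quad h_n=\mathbf 1_B.$$

If $U$ is a function of $Z_1^i$ that is nonnegative or integrable on $B$, then by the definition of conditional probability,

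$$\mathbf E[h_iU]=\mathbf E[\mathbf 1_BU]. \tag{3}$$

We regard a sequence of functionals $w_i(Z_1^i)$ as one function $w$ of the pair $(i,Z_1^i)$. Define two distributions on such pairs by

$$\mathbf E_Q\,w=\frac1{nh_0}\sum_{i=1}^n\mathbf E[h_iw_i],\qquad \mathbf E_R\,w=\frac1{nh_0}\sum_{i=1}^n\mathbf E[h_{i-1}w_i].$$

Both have total mass one, since $\mathbf Eh_i=h_0$. In words, both choose a uniform round $i$ and draw the history $Z_1^{i-1}$ conditioned on $B$. Then $Q$ draws $Z_i$ still conditioned on $B$, while $R$ draws it from its original conditional law.

Let $r_i=h_{i-1}/h_i$, with $r_i=1$ where $h_i=0$. Since $h_ir_i\le h_{i-1}$,

$$\mathbf E_Q[wr]\le\mathbf E_R\,w\qquad\text{for all }w\ge0. \tag{4}$$

**Lemma 1.** *For any functionals $\xi_i\in[0,\infty]$,*

$$\mathbf E_Q\,\xi=\mathbf E[s_n\mid B],\qquad \mathbf E_R\,\xi=\mathbf E[\mu_n\mid B],\qquad \mathbf E_Q\ln r=\frac1n\ln\Pr[B].$$

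*Proof.* By (3) we have $\mathbf E[h_i\xi_i]=\mathbf E[\mathbf 1_B\xi_i]$ and $\mathbf E[h_{i-1}\xi_i]=\mathbf E[h_{i-1}\mathbf E_{Z_i}\xi_i]=\mathbf E[\mathbf 1_B\mathbf E_{Z_i}\xi_i]$. Summing over $i$ gives the first two equalities.

Each $\ln h_i$ is integrable on $B$, because $\mathbf E[\mathbf 1_B|\ln h_i|]=\mathbf E[h_i|\ln h_i|]\le1$. So (3) applies to $\ln r_i$, and the sum telescopes:

$$\sum_{i=1}^n\mathbf E[h_i\ln r_i]=\mathbf E[\mathbf 1_B\ln(h_0/h_n)]=h_0\ln h_0.\qquad\square$$

### 2.1 Hoeffding type inequalities

For $\alpha,\beta\in[0,1]$ and $u\ge0$, let

$$\mathrm{KL}(\alpha\|\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta},\qquad \mathrm{KL}_2^{-1}(\alpha\|u)=\sup\{\beta:\mathrm{KL}(\alpha\|\beta)\le u\}.$$

For $\alpha\le\beta$ we have $\mathrm{KL}(\alpha\|\beta)=\int_\alpha^\beta\frac{x-\alpha}{x(1-x)}\,dx$, which grows when $\alpha$ decreases or $\beta$ increases. If $\alpha<1$, it rises continuously from $0$ to $\infty$ as $\beta$ runs over $[\alpha,1)$. In that case $\mathrm{KL}_2^{-1}(\alpha\|u)$ is the point of $[\alpha,1)$ at which it equals $u$.

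**Theorem 1.** *If $\xi_i\in[0,1]$ for all $i$, then every event $B$ as above satisfies*

$$\Pr[B]\le\exp\Big(-n\,\mathrm{KL}\big(\mathbf E[s_n\mid B]\,\big\|\,\mathbf E[\mu_n\mid B]\big)\Big).$$

*Proof.* Let $p=\mathbf E_Q\,\xi$ and $q=\mathbf E_R\,\xi$. Jensen's inequality for the distribution $\xi\,dQ/p$, followed by (4), gives

$$\mathbf E_Q[\xi\ln r]\le p\ln\frac{\mathbf E_Q[\xi r]}{p}\le p\ln\frac qp.$$

(If $p=0$, all three terms are read as zero.) Add the same inequality for $1-\xi$ to get $\mathbf E_Q\ln r\le-\mathrm{KL}(p\|q)$. By Lemma 1, this is the claim. $\square$

The main theorem follows by applying this to one event for each value of $\lceil ns_n\rceil$.

**Theorem 2** ([16, Theorem 3]). *Assume that $\xi_i\in[0,1]$ for all $i$, and let $t\ge0$. Put $K=\lceil ns_n\rceil$ and $t_k=t+2n^{-1}\ln(k+2)$. Then*

$$\Pr\left[K<n,\ \ \mu_n\ge\mathrm{KL}_2^{-1}(K/n\,\|\,t_K)\right]<e^{-nt}.$$

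*Proof.* Given $\alpha\in[0,1)$ and $u\ge0$, let $\beta=\mathrm{KL}_2^{-1}(\alpha\|u)$ and $B=\{s_n\le\alpha,\ \mu_n\ge\beta\}$. If $\Pr[B]>0$, then $\mathbf E[s_n\mid B]\le\alpha\le\beta\le\mathbf E[\mu_n\mid B]$. Hence by Theorem 1,

$$\Pr[s_n\le\alpha,\ \mu_n\ge\beta]\le e^{-n\mathrm{KL}(\alpha\|\beta)}=e^{-nu}. \tag{5}$$

Take $\alpha=k/n$ and $u=t_k$, and sum over $0\le k<n$. The total is at most $e^{-nt}\sum_{k\ge0}(k+2)^{-2}<e^{-nt}$. $\square$

*Remark 1.* The condition $K<n$ is not printed in [16]. When $K=n$ the threshold equals $1$, so the condition removes only outcomes with $\mu_n=1$. Without it the statement is false, as the example $\xi_i\equiv1$ shows. Alternatively, one may drop the condition and write $>$ for $\ge$. Inequality (5) is Theorem 2 of [16], which needs $\alpha<1$ for the same reason.

*Remark 2.* The proof in [16] reaches (5) in five steps:

1. An exponential martingale is constructed by induction.
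2. Markov's inequality is applied to it.
3. Each conditional moment generating function is bounded by convexity of the exponential.
4. The rounds are combined by concavity of the logarithm.
5. The exponent is optimized over a free parameter.

Here these are replaced by the identities of Lemma 1 and one Jensen step, applied symmetrically to $\xi$ and $1-\xi$. That step is the usual proof of the data processing inequality for $[0,1]$-valued variables (compare [9]). The final sum over $k$ is the same as in [16].

### 2.2 Bennett type inequalities

Lemma 1 also reduces the variance sensitive bound to a statement about one variable. For that statement we use a standard Bernstein estimate and change of measure (see [4], and [7] for the classical martingale inequality).

**Theorem 3** ([16, Theorem 5]). *Assume that $\xi_i-\mathbf E_{Z_i}\xi_i\ge-1$ and $\mathbf E_{Z_i}(\xi_i-\mathbf E_{Z_i}\xi_i)^2\le b\,\mathbf E_{Z_i}\xi_i<\infty$ for all $i$, where $b>0$. Let $K=\max(0,\lceil ns_n\rceil)$ and $c_b=\sqrt{b(b+2/3)}+b+1/3$. Then for all $t\ge0$, with $t_k$ as in Theorem 2,*

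$$\Pr\left[\mu_n\ge s_n+\sqrt{2bKt_K/n}+c_bt_K\right]<e^{-nt}.$$

We take the positive part inside $t_K$ as well, so that the logarithm is always defined. The proof in [16] requires the same reading.

*Proof.* Fix $\alpha,u\ge0$, and let $g(u)=\sqrt{2b\alpha u}+c_bu$ and $B=\{s_n\le\alpha,\ \mu_n-s_n\ge g(u)\}$. It suffices to show that $\Pr[B]\le e^{-nu}$, since we can then sum over $(\alpha,u)=(k/n,t_k)$ for $k\ge0$. Suppose that $\Pr[B]=e^{-n\tau}>0$.

Let $x_i=\mathbf E_{Z_i}\xi_i-\xi_i\le1$. Lemma 1, applied to $1-x$ and to $x^2$, gives

$$\mathbf E_R\,x=0,\qquad d:=\mathbf E_Q\,x=\mathbf E[\mu_n-s_n\mid B]\ge g(u),\qquad \mathbf E_R\,x^2\le b\,\mathbf E[\mu_n\mid B]\le b(\alpha+d).$$

For $c>0$ put $\rho=1/(c+1/3)$. Then

$$e^{\rho x}-1-\rho x\le\frac{\rho^2x^2}{2(1-\rho/3)}=\frac{\rho x^2}{2c}.$$

Indeed, the left side is at most $\rho^2x^2/2$ for $x\le0$, and for $0\le x\le1$ we use the power series and $j!\ge2\cdot3^{j-2}$. By Lemma 1, the inequality $\ln y\le y-1$, and (4),

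$$\rho d-\tau=\mathbf E_Q\ln(re^{\rho x})\le\mathbf E_R\,e^{\rho x}-1\le\frac{\rho\,b(\alpha+d)}{2c}.$$

Dividing by $\rho$ and taking the infimum over $c$ gives $d\le\tau/3+\sqrt{2b\tau(\alpha+d)}$. Solving for $d$, we obtain

$$g(u)\le d\le(b+1/3)\tau+\sqrt{b(b+2/3)\tau^2+2b\alpha\tau}\le g(\tau).$$

Since $g$ is strictly increasing, $\tau\ge u$. $\square$

## 3 A Bound for Online Classification

Let the examples be drawn independently from a distribution $D$. Write $\hat f_i=\mathcal A(Z_1^i;\cdot)$ and $\mathrm{err}(f)=\Pr_{(X,Y)\sim D}[f(X)\ne Y]$. The following is the bound of [16, Theorem 6], indexed by the classifier used in each round.

**Theorem 4.** *Let $M$ be the number of rounds $i\le n$ with $\hat f_{i-1}(X_i)\ne Y_i$. For all $t\ge0$, with probability greater than $1-e^{-nt}$,*

$$\frac1n\sum_{i=1}^n\mathrm{err}(\hat f_{i-1})\le\mathrm{KL}_2^{-1}\big(M/n\,\big\|\,t+2n^{-1}\ln(M+2)\big).$$

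*Proof.* Apply Theorem 2 to the mistake indicators, for which $K=M$ and $\mathbf E_{Z_i}\xi_i=\mathrm{err}(\hat f_{i-1})$. When $M=n$, the right side is $1$ and the bound is trivial. $\square$

## 4 Aggregation of Experts

Consider experts $\theta\in\Gamma$ with a prior $\pi_0$. The loss $L_i(\theta)\in[0,1]$ of expert $\theta$ in round $i$ is a measurable function of $(\theta,Z_1^i)$, and $s_n(\theta)=n^{-1}\sum_iL_i(\theta)$. With learning rate $\eta$ and $z=e^{-\eta}$, the weights and the average risk of Hedge [8] are

$$d\pi_i^\eta\propto z^{L_1+\cdots+L_i}\,d\pi_0,\qquad \mu_n(\eta)=\frac1n\sum_{i=1}^n\mathbf E_{Z_i}\int L_i\,d\pi_{i-1}^\eta.$$

We allow $\eta=\infty$, with $0^0=1$ and with $\pi_i^\infty=\pi_0$ if the normalizer vanishes. For $\alpha\in[0,1)$ and $u>0$, define

$$\eta(\alpha,u)=\ln\frac{\beta(1-\alpha)}{\alpha(1-\beta)}\in(0,\infty],\qquad\text{where }\beta=\mathrm{KL}_2^{-1}(\alpha\|u).$$

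**Theorem 5** ([16, Theorem 10]). *Let $t\ge0$ and $t_{k,m}=t+n^{-1}[m+2\ln(k+2)+2\ln(m+2)]$. Outside an event of probability less than $e^{-nt}$, every distribution $\pi$ on $\Gamma$ with*

$$k=\Big\lceil n\int s_n(\theta)\,d\pi\Big\rceil<n,\qquad m=\lceil\mathrm{KL}(\pi\|\pi_0)\rceil<\infty$$

*satisfies*

$$\mu_n\big(\eta(k/n,t_{k,m})\big)<\mathrm{KL}_2^{-1}(k/n\,\|\,t_{k,m}).$$

Here $\mathrm{KL}(\pi\|\pi_0)=\int\ln(d\pi/d\pi_0)\,d\pi$. The case $k=n$ is excluded because the learning rate is then undefined. The weights used in round $i$ are printed as $\pi_i^\eta$ in [16], but the proof there also requires $\pi_{i-1}^\eta$.

*Proof.* Fix integers $0\le k<n$ and $m\ge0$. Let $\alpha=k/n$ and $u=t_{k,m}$, and let $\beta,\eta,z$ be as above. Note that $z^k>0$, since $z=0$ only when $k=0$. Put $w_i=\int z^{L_i}\,d\pi_{i-1}^\eta\in[0,1]$. As in [8], the normalizers telescope:

$$W:=w_1\cdots w_n=\int z^{ns_n(\theta)}\,d\pi_0.$$

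If some $\pi$ has the indices $(k,m)$, then Jensen's inequality gives

$$W\ge\int z^{ns_n(\theta)}(d\pi/d\pi_0)^{-1}\,d\pi\ge z^ke^{-m}.$$

So every failure with these indices lies in $B=\{W\ge z^ke^{-m},\ \mu_n(\eta)\ge\beta\}$.

Suppose that $\Pr[B]>0$. Apply Lemma 1 to $-\ln w$ and to $w$, using $z^L\le1-(1-z)L$ for $L\in[0,1]$. This gives

$$\mathbf E_Q\ln w\ge\ln(z^\alpha)-\frac mn,\qquad \mathbf E_R\,w\le1-(1-z)\beta=\frac{1-\beta}{1-\alpha}.$$

By Jensen's inequality and (4), $\mathbf E_Q\ln(rw)\le\ln\mathbf E_R\,w$. Therefore

$$\frac1n\ln\Pr[B]=\mathbf E_Q\ln r\le\frac mn+\ln\frac{1-\beta}{z^\alpha(1-\alpha)}=\frac mn-\mathrm{KL}(\alpha\|\beta)=\frac mn-t_{k,m}.$$

Thus $\Pr[B]\le e^{-nt}(k+2)^{-2}(m+2)^{-2}$, and summing over $k$ and $m$ proves the theorem. $\square$

## 5 Conclusion

Conditioned on an event $B$, the expected loss and the expected risk of an online algorithm are the means of one variable under two distributions at relative entropy $n^{-1}\ln(1/\Pr[B])$. For bounded losses, Jensen's inequality turns this identity directly into Zhang's bound, with no auxiliary parameter. The Bennett and expert bounds follow from the same identity with their original constants, although they still use the customary estimates of the exponential function.
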